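# A Converse to the Basic Inequality for Mirror Descent, with Applications to Implicit Penalties and Statistical Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Early-stopped mirror descent is commonly viewed as a substitute for penalizing the Bregman divergence to the initialization. The main general support for this view is the basic inequality, which confines the iterates to a Bregman ball around every point of smaller loss. We prove a converse for every strongly convex Legendre mirror map in dimension at least two: each point that the inequality permits is approached on some smooth convex loss. This identifies the implicit penalty of mirror descent as the Chernoff divergence of the mirror map, which can be much smaller than the Bregman divergence. We characterize the mirror maps for which the two are comparable. We then show that the difference has a statistical cost. Consider logistic regression on the $d$-simplex with $n$ samples, where $n$ is at least polylogarithmic in $d$, and comparators in a Kullback–Leibler (KL) ball of radius $b$. The worst-case excess risk of optimally stopped exponentiated gradient descent has exact order $(\sqrt b+\min\{b,1\}\sqrt{\log d})/\sqrt n$, whereas KL penalization achieves $\sqrt{b/n}$.

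## 1 Introduction

This paper determines how much regularization mirror descent performs on a general convex loss. Given a loss $f$, a mirror map $\phi$ with Bregman divergence $D$, and an initialization $\theta_0$, we compare

$$\theta_T\qquad\text{and}\qquad \hat\theta_\lambda=\arg\min_\theta\ f(\theta)+\lambda D(\theta,\theta_0),$$

where $\theta_T$ is the $T$-th mirror descent iterate.

Paik, Zhou and Tibshirani (2025) relate these estimators through the *basic inequality*

$$f(\theta_T)-f(z)\le \frac{D(z,\theta_0)-D(z,\theta_T)}{\tau}\qquad\text{for all } z,\tag{1}$$

where $\tau$ is the sum of the step sizes. For gradient descent they deduce an *envelope*: the iterate solves the ridge problem up to a factor of four in the penalty. For exponentiated gradient descent (EGD) their envelope depends on the dimension, although their experiments suggest a dimension-free one with a KL penalty. They also prove risk upper bounds of the same order for EGD and for KL penalization. They leave open how much tightness is lost by working with an inequality as general as (1).

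The difficulty lies in the order of the arguments. Explicit regularization controls $D(\theta,\theta_0)$, whereas (1) controls $D(z,\theta)$. We show that this mismatch belongs to the algorithm, so that no finer analysis can remove it.

**Summary of Contributions.**

- *A converse* (Section 2). Given $f(z)\le f(\theta_T)$, the condition $D(z,\theta_T)\le D(z,\theta_0)$ describes the possible iterates exactly, up to closure. The same holds for limit points when the solution set is prescribed and its affine hull misses $\theta_0$.
- *Training dynamics* (Section 3).
  - The largest penalty that mirror descent controls is the Chernoff divergence of $\phi$. For EGD, this is the Chernoff information.
  - A Bregman envelope holds for all convex losses if and only if the regularization paths of *linear* losses satisfy a doubling condition. It holds uniformly over initializations if and only if $D$ is symmetric up to a constant.
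  - The KL penalty of an EGD iterate can exceed that of the explicit solution with the same loss by a factor $(1+o(1))\log d$, and by no more.
- *Prediction risk* (Section 4). In every geometry we find the exact worst-case risk for a given noise vector, as the step size vanishes. For EGD with random labels we prove matching upper and lower bounds. Early stopping can be worse than KL penalization by a factor of order $\sqrt{\log d}$, even when an oracle chooses the stopping time.

**Related Work.** When the solution set is affine, mirror descent converges to its Bregman projection (Lemaire, 1996; Gunasekar et al., 2018; Paik et al., 2025). Comparisons along the path are available for quadratic losses (Ali et al., 2019; Berthier, 2025) and strongly convex losses (Suggala et al., 2018).

The closest general results use the ball $\{\theta:D(z,\theta)\le D(z,\theta_0)\}$ as an outer bound. Vaškevičius et al. (2020) bound the risk by the offset complexity of such a ball. Wegel et al. (2025) give conditions under which it fits inside a dilate of a convex body, and Schölpple et al. (2026) use it to bound the complexity of the iterates. We supply the matching inner bound.

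In the converse direction, Dauber et al. (2020) rule out loss-independent regularizers as an explanation of Euclidean stochastic gradient descent. Durand-Cartagena and Lemenant (2019) realize suitably regular self-contracted curves as Euclidean gradient flows. Bolte and Pauwels (2022) build counterexamples, including one for mirror descent, from prescribed planar level sets. Our loss also depends on only two affine functions, but a single formula serves all mirror maps. Vansover-Hager et al. (2026) show that mirror descent can strongly amplify perturbations, and our risk lower bound uses an amplification of label noise.

The description of Chernoff information through Bregman divergences is due to Nielsen (2013). The bound for explicit KL penalization in Section 4 is a standard PAC-Bayes argument (Alquier, 2024).

## 2 A converse to the basic inequality

**Definitions and notations.** We fix a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. We write $x_+=\max\{x,0\}$, and $\operatorname{aff}(S)$ for the affine hull of $S$.

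**Assumption As1** (Mirror map). *The set $\Omega\subseteq\mathbb R^d$, $d\ge2$, is closed and convex, and $\theta_0\in\operatorname{int}(\Omega)$. The function $\phi:\Omega\to\mathbb R$ is continuous, of Legendre type, and $\alpha$-strongly convex.*

This assumption is in force throughout. It covers the entropy on the simplex $\Delta_d$, $d\ge3$, by working in the affine hull.

Let $D(z,\theta)=\phi(z)-\phi(\theta)-\langle\nabla\phi(\theta),z-\theta\rangle$ and $\psi=\phi^*$. By Legendre duality (Rockafellar, 1970, Section 26) and strong convexity, $\nabla\psi:\mathbb R^d\to\operatorname{int}(\Omega)$ is the inverse of $\nabla\phi$ and is $(1/\alpha)$-Lipschitz. With $u=\nabla\phi(\theta)$,

$$D(z,\theta)=\phi(z)+\psi(u)-\langle z,u\rangle.$$

This is convex in $u$ with infimum zero, and it is coercive in $u$ when $z$ is interior. Mirror descent is the recursion

$$\nabla\phi(\theta_{t+1})=\nabla\phi(\theta_t)-\eta_t\nabla f(\theta_t).$$

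Theorem 2 of Paik et al. (2025) states that (1) holds for all $z\in\Omega$ when $f$ is convex and $L$-smooth on $\Omega$ and $\eta_t\in(0,\alpha/L]$.

Until Section 4.2 the step size is a constant $\eta>0$, and $\mathcal F_\eta$ denotes the convex $(\alpha/\eta)$-smooth functions on $\mathbb R^d$. For these, (1) gives

$$f(z)\le f(\theta_T)\quad\Longrightarrow\quad\theta_T\in\mathsf B(z):=\{\theta\in\operatorname{int}(\Omega):D(z,\theta)\le D(z,\theta_0)\}.\tag{2}$$

### 2.1 Which solutions can be selected

**Theorem 1** (Converse to the basic inequality). *Let $S\subseteq\Omega$ be closed and convex with $\theta_0\notin\operatorname{aff}(S)$, and let $\theta^\star\in S\cap\operatorname{int}(\Omega)$. For every $\eta>0$, the following are equivalent.*

*(i) $D(z,\theta^\star)\le D(z,\theta_0)$ for all $z\in S$.*

*(ii) For every $\varepsilon>0$, there is $f\in\mathcal F_\eta$ with $\arg\min f=S$ such that $\|\theta_T-\theta^\star\|\le\varepsilon$ for all large $T$.*

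The proof uses a loss whose gradient turns as the iterates move. Let $a$ be an affine function with $a(\theta^\star)=0$ and $a(\theta_0)=1$. Put $K=1+D(\theta_0,\theta^\star)$ and

$$q(w)=D(w,\theta_0)-D(w,\theta^\star)+Ka(w).$$

The terms $\phi(w)$ cancel, so $q$ extends to an affine function on $\mathbb R^d$. It satisfies $q(\theta_0)=1$ and $q(\theta^\star)=D^\star:=D(\theta^\star,\theta_0)>0$. For an integer $N\ge1$, define

$$f_N(w)=\int_0^2s^{N-1}\big(a(w)-sq(w)\big)_+^2\,ds.$$

This function is convex, nonnegative and $L_N$-smooth, where

$$L_N=2\int_0^2s^{N-1}\big(\|\nabla a\|_*+s\|\nabla q\|_*\big)^2ds.$$

Let $Q$ be the maximum of $q$ on the ball $\|w-\theta^\star\|\le\sqrt{2D^\star/\alpha}$. It does not depend on $N$.

**Lemma 1** (Steering). *For all large $N$ and all $\eta\le\alpha/L_N$, the mirror descent iterates on $f_N$ stay in this ball and satisfy $a(\theta_t)\ge0$. Moreover, for a constant $c_N>0$,*

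$$D(\theta_t,\theta^\star)\le Ka(\theta_t)+\frac{2Q}{N},\qquad f_N(\theta_t)\ge c_NQ^{-N}a(\theta_t)^{N+2},\qquad a(\theta_t)\to0.$$

*Proof of Lemma 1.* Write $\nabla f_N=Y\nabla a-X\nabla q$, where

$$Y=2\int_0^2s^{N-1}(a-sq)_+\,ds,\qquad X=2\int_0^2s^{N}(a-sq)_+\,ds.$$

Then $X,Y\ge0$ and $aY-qX=2f_N$. On the wedge $\Gamma=\{0\le a\le2q\}$, integration gives

$$f_N=c_N\,a^{N+2}/q^{N},\qquad qX=Nf_N,\tag{3}$$

with $c_N=2/(N(N+1)(N+2))$, and $f_N=0$ where $a=q=0$. A subscript $t$ on $a,q,X,Y$ will mean evaluation at $\theta_t$.

*Step 1: An exact identity.* Let $g_t=\nabla f_N(\theta_t)$. For $w\in\Omega$, the three-point identity gives

$$\begin{aligned}D(w,\theta_t)-D(w,\theta_{t+1})&=\eta\langle g_t,\theta_t-w\rangle-D(\theta_t,\theta_{t+1})\\&=\eta X_tq(w)-\eta Y_ta(w)+2\eta f_N(\theta_t)-D(\theta_t,\theta_{t+1}).\end{aligned}$$

Since $f_N\ge0$ is $L_N$-smooth, $\|g_t\|_*^2\le2L_Nf_N(\theta_t)$. Smoothness of $\psi$ then gives $D(\theta_t,\theta_{t+1})\le\eta^2\|g_t\|_*^2/(2\alpha)\le\eta f_N(\theta_t)$. Summing over iterations,

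$$D(w,\theta_0)-D(w,\theta_t)=x_tq(w)-y_ta(w)+e_t,\tag{4}$$

where

$$x_t=\eta\sum_{k<t}X_k,\qquad y_t=\eta\sum_{k<t}Y_k,\qquad0\le e_t\le2\eta\sum_{k<t}f_N(\theta_k).$$

Taking $w=\theta^\star$ shows that $x_t\le1$ and $D(\theta^\star,\theta_t)\le D^\star$. The iterates therefore stay in the stated ball, and $q_t\le Q$. Taking $w=\theta_0$ shows that $y_t\ge x_t$.

*Step 2: The iterates stay in the wedge.* We have $\theta_0\in\Gamma$. Suppose $\theta_0,\dots,\theta_{t-1}\in\Gamma$. By (3),

$$e_t\le2Qx_t/N\le2Q/N.\tag{5}$$

On $\Gamma$ we have $(a-sq)_+\le a$, so $\|\nabla a\|_*\|g_{t-1}\|_*\le L_Na_{t-1}$. Since $\|\theta_t-\theta_{t-1}\|\le\eta\|g_{t-1}\|_*/\alpha$, it follows that

$$a_t\ge(1-\eta L_N/\alpha)\,a_{t-1}\ge0.$$

If $a_t\le q_t$, then $\theta_t\in\Gamma$. Otherwise, (4) at $w=\theta_t$ gives

$$D(\theta_t,\theta_0)=x_tq_t-y_ta_t+e_t\le2Q/N.$$

The point $\theta_0$ is interior to $\Gamma$, because $a(\theta_0)=q(\theta_0)=1$. Strong convexity thus puts $\theta_t$ in $\Gamma$ once $N$ exceeds a threshold that is independent of $t$ and $\eta$.

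*Step 3: Locating the iterates.* By the definition of $q$, followed by (4) and (5),

$$D(\theta_t,\theta^\star)=D(\theta_t,\theta_0)-q_t+Ka_t=(x_t-1)q_t+(K-y_t)a_t+e_t\le Ka_t+2Q/N.$$

The lower bound on $f_N(\theta_t)$ follows from (3). Finally, (1) with $z=\theta^\star$ gives $f_N(\theta_t)\le D^\star/(\eta t)$, so $a_t\to0$. □

*Proof of Theorem 1.* Statement (ii) implies (i) by (2) and continuity of $D(z,\cdot)$.

Assume (i). Choose $a$ to vanish on $S$, with $a(\theta_0)=1$. Then $q\ge0$ on $S$, so $f_N=0$ on $S$. Consider

$$f=\frac{\alpha}{2\eta L_N}f_N+\delta\operatorname{dist}_2(\cdot,S)^2,$$

where $\operatorname{dist}_2$ is Euclidean distance. For $\delta=0$, the iterates are those on $f_N$ with step size $\alpha/(2L_N)$. Lemma 1 and continuity of $D(\theta^\star,\cdot)$ provide $N$ and $T$ with $D(\theta^\star,\theta_T)<\alpha\varepsilon^2/2$.

For small $\delta>0$ this inequality persists, $f\in\mathcal F_\eta$, and $\arg\min f=S$. Since $\theta^\star$ minimizes $f$, applying (2) from time $T$ shows that $D(\theta^\star,\theta_t)<\alpha\varepsilon^2/2$ for all $t\ge T$. □

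### 2.2 Completeness

The next result says that every bound on a penalty of $\theta_T$, given a point of smaller loss, already follows from the basic inequality.

**Corollary 1** (Completeness). *For every $z\in\Omega$ and every lower semicontinuous $P:\operatorname{int}(\Omega)\to\mathbb R$,*

$$\sup\{P(\theta_T):f\in\mathcal F_\eta,\ T\ge1,\ f(z)\le f(\theta_T)\}=\sup_{\theta\in\mathsf B(z)}P(\theta).$$

*Proof.* The inequality "$\le$" is (2). If $z=\theta_0$, take $f=0$.

Otherwise, let $\theta^\star\in\mathsf B(z)$ lie off the line through $\theta_0$ and $z$. Apply Theorem 1 to the segment $S=[z,\theta^\star]$. Condition (i) holds because $D(\cdot,\theta_0)-D(\cdot,\theta^\star)$ is affine and nonnegative at both endpoints. Thus $\theta^\star$ is a limit of admissible iterates.

Such points are dense in $\mathsf B(z)$. Indeed, $\nabla\phi(\mathsf B(z))$ is a sublevel set of a finite convex function at a level above its infimum, so it is the closure of its interior. The map $\nabla\phi$ is a homeomorphism, and a line has empty interior. Lower semicontinuity finishes the proof. □

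## 3 Application: Training dynamics

### 3.1 The implicit penalty

Define the *Chernoff divergence* of $\phi$ by

$$C_\phi(\theta,\theta_0)=\min_{z\in\Omega}\max\{D(z,\theta_0),D(z,\theta)\}.$$

It is symmetric and is at most both $D(\theta,\theta_0)$ and $D(\theta_0,\theta)$. To compute it, set $v=\nabla\phi(\theta)-\nabla\phi(\theta_0)$ and

$$\theta(s)=\nabla\psi(\nabla\phi(\theta_0)+sv),\qquad h(s)=D(\theta_0,\theta(s)),\qquad E(s)=D(\theta(s),\theta_0).$$

The function $h$ is convex, and $E(s)=sh'(s)-h(s)$ is nondecreasing for $s\ge0$.

**Lemma 2.** *There is $z^\star$ with $D(z^\star,\theta_0)=D(z^\star,\theta)=C_\phi(\theta,\theta_0)$. Moreover,*

$$\tfrac12E(\tfrac12)\ \le\ C_\phi(\theta,\theta_0)=\max_{0\le r\le1}\{rh(1)-h(r)\}\ \le\ \int_0^1E(s)\,ds.$$

*Proof.* The function $(1-r)D(\cdot,\theta_0)+rD(\cdot,\theta)$ is minimized at $\theta(r)$, with value $rh(1)-h(r)$. Each of these values is at most $C_\phi$. By continuity, the two divergences agree at $\theta(r)$ for some $r\in[0,1]$. This gives $z^\star$ and the equality.

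Since $(h(s)/s)'=E(s)/s^2$, we have $rh(1)-h(r)=\int_r^1rs^{-2}E(s)\,ds$. Taking $r=1/2$ gives the lower bound. The weight $rs^{-2}\mathbf 1\{s\ge r\}$ puts mass at most $1-t$ on each interval $[t,1]$. As $E$ is nonnegative and nondecreasing, the upper bound follows. □

**Theorem 2** (The implicit penalty of mirror descent).

*(a) (Control.) Let $f\in\mathcal F_\eta$ and $T\ge1$. If $f(z)\le f(\theta_T)$, then $C_\phi(\theta_T,\theta_0)\le D(z,\theta_0)$. Also,*

$$f(\theta_T)+\frac{C_\phi(\theta_T,\theta_0)}{\eta T}\le\inf_{z\in\Omega}\Big[f(z)+\frac{2D(z,\theta_0)}{\eta T}\Big].$$

*(b) (Maximality.) Let $P$ be lower semicontinuous. Suppose that, for all $f\in\mathcal F_\eta$, $T\ge1$ and $z$, the inequality $f(z)\le f(\theta_T)$ implies $P(\theta_T)\le D(z,\theta_0)$. Then $P\le C_\phi(\cdot,\theta_0)$.*

*(c) (No exact regularizer.) Suppose instead that $f(z)\le f(\theta_T)$ always implies $P(\theta_T)\le P(z)$ for interior $z$. Then $P$ is constant on $\operatorname{int}(\Omega)\setminus\{\theta_0\}$.*

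*Proof of Theorem 2.* (a). The first claim follows from (2). For the second, combine (1) with $C_\phi(\theta_T,\theta_0)\le D(z,\theta_0)+D(z,\theta_T)$.

(b). Given $\theta$, take $z^\star$ from Lemma 2. Then $\theta\in\mathsf B(z^\star)$, and Corollary 1 gives $P(\theta)\le D(z^\star,\theta_0)=C_\phi(\theta,\theta_0)$.

(c). If $z\ne\theta_0$ is interior and $\theta$ is close to $z$, then $\theta\in\mathsf B(z)$ and $z\in\mathsf B(\theta)$. Corollary 1 gives $P(\theta)=P(z)$. Hence $P$ is locally constant on a connected set. □

### 3.2 When implicit and explicit regularization agree

Say that $\phi$ has a *$(c_1,c_2)$-envelope* at $\theta_0$, with $c_1,c_2>0$, if for all $f\in\mathcal F_\eta$ and $T\ge1$,

$$f(\theta_T)+\frac{c_1D(\theta_T,\theta_0)}{\eta T}\le\inf_{z\in\Omega}\Big[f(z)+\frac{c_2D(z,\theta_0)}{\eta T}\Big].$$

Define

$$\kappa(\theta_0)=\sup_{\theta\ne\theta_0}\frac{D(\theta,\theta_0)}{C_\phi(\theta,\theta_0)},\qquad M(\theta_0)=\sup_{f\text{ linear},\,f\neq0}\ \sup_{\lambda>0}\frac{D(\hat\theta_{\lambda/2},\theta_0)}{D(\hat\theta_\lambda,\theta_0)}.$$

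By Theorem 2, $\kappa(\theta_0)$ is the smallest constant such that $f(z)\le f(\theta_T)$ always implies $D(\theta_T,\theta_0)\le\kappa D(z,\theta_0)$.

**Theorem 3** (Characterization of envelopes).

*(a) If $\kappa(\theta_0)<\infty$, there is a $(1/\kappa(\theta_0),2)$-envelope. Every envelope satisfies $c_2/c_1\ge\kappa(\theta_0)$.*

*(b) We have $\kappa(\theta_0)/2\le M(\theta_0)\le4^{\kappa(\theta_0)}$. An envelope therefore exists if and only if $M(\theta_0)<\infty$.*

*(c) One pair of constants works at every initialization if and only if, for some $\rho<\infty$,*

$$D(\theta,\theta')\le\rho\,D(\theta',\theta)\qquad\text{for all }\theta,\theta'\in\operatorname{int}(\Omega).\tag{6}$$

*This is possible only when $\Omega=\mathbb R^d$.*

*Proof of Theorem 3.* (a). The first claim is Theorem 2(a). For the second, apply Theorem 2(b) to $P=(c_1/c_2)D(\cdot,\theta_0)$.

(b). For the loss $-\langle v,\cdot\rangle$ we have $\hat\theta_\lambda=\theta(1/\lambda)$. Thus $M$ is the supremum of $E(2s)/E(s)$ over $v\neq0$ and $s>0$. Lemma 2 gives $E(1)\le ME(1/2)\le2MC_\phi$, so $\kappa\le2M$.

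Conversely, let $I(s)=\int_0^sE$. Lemma 2 applied to $\theta(s)$ gives $sI'(s)\le\kappa I(s)$. Hence

$$2sE(2s)\le I(4s)\le4^\kappa I(s)\le4^\kappa sE(s).$$

(c). A uniform bound on $\kappa$ implies (6), because $C_\phi(\theta,\theta')\le D(\theta',\theta)$. Conversely, (6) gives $E\le\rho h$ and $h\le\rho E$. The first inequality reads $sh'\le(\rho+1)h$, so $h(2s)\le2^{\rho+1}h(s)$. Therefore $M\le\rho^22^{\rho+1}$ at every initialization.

Finally, suppose that $\theta$ approaches a boundary point of $\Omega$. Then $D(\theta,\theta_0)$ stays bounded, while $\|\nabla\phi(\theta)\|_*\to\infty$ forces $D(\theta_0,\theta)\to\infty$. This contradicts (6). □

Condition (6) also arises for the Monge–Ampère equation, where it characterizes the engulfing property of sections (Forzani and Maldonado, 2004).

### 3.3 Notable examples

**Gradient descent.** Here $C_\phi(\theta,\theta_0)=\|\theta-\theta_0\|_2^2/8$, so $\kappa=4$. The ratio $1{:}4$ in Corollary 1(a) of Paik et al. (2025) is optimal.

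**Exponentiated gradient descent.** Let $\theta_0=\pi$ be uniform on $\Delta_d$. Lemma 2 gives the Chernoff information,

$$C_\phi(\theta,\pi)=\max_{0\le r\le1}\Big[-\log\sum_j\theta_j^r\pi_j^{1-r}\Big].$$

Theorem 2(a) is a dimension-free envelope for this penalty. There is none for the KL penalty, because

$$\kappa(\pi)=(1+o(1))\log d.$$

For the lower bound, take $\theta=(1-\delta)\pi+\delta e_1$ with $\delta=1/\log d$. Then

$$C_\phi(\theta,\pi)\le D_{\rm KL}(\pi,\theta)\le-\log(1-\delta),\qquad D_{\rm KL}(\theta,\pi)\ge\delta\log(\delta d)+\log(1-\delta).$$

The upper bound follows the familiar comparison of KL and Hellinger divergences under bounded likelihood ratios. Fix $r\in(0,1)$ and put $x_j=\theta_j/\pi_j\le d$. Then

$$D_{\rm KL}(\theta,\pi)=\sum_j\pi_j(x_j\log x_j-x_j+1),\qquad C_\phi(\theta,\pi)\ge\sum_j\pi_j(1-r+rx_j-x_j^r).$$

The ratio of the summands extends continuously to $[0,\infty)$ and is asymptotic to $(\log x)/r$. Hence $\kappa(\pi)\le(1+o(1))(\log d)/r$, and we let $r\uparrow1$.

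**Diagonal linear networks.** Gradient flow on these networks is the mirror flow of

$$\phi(\theta)=\sum_j\Big[\theta_j\operatorname{arcsinh}(\theta_j/\omega)-\sqrt{\theta_j^2+\omega^2}\Big],\qquad\theta_0=0,$$

where $\omega$ is set by the initialization scale. For least squares, $\omega\to0$ selects a solution of minimum $\ell_1$ norm (Woodworth et al., 2020). No uniform statement of this kind holds over convex losses, even up to a constant.

Let $\omega<1/2$, $\theta^\star=e_1+(\log(2/\omega)-1)e_2$ and $S=[e_1,\theta^\star]$. Then

$$D(e_1,\theta^\star)\le\log(2/\omega)-1\le D(e_1,0).$$

By Theorem 1, mirror descent can settle at $\ell_1$ norm arbitrarily close to $\log(2/\omega)$, although a minimizer of norm one exists. To meet As1, continue each summand of $\phi$ quadratically outside a large interval. This changes nothing on the bounded set $\mathsf B(e_1)$, which contains the iterates.

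## 4 Application: Prediction risk

### 4.1 Risk analysis: an arbitrary mirror map

In fixed-design generalized linear models (GLMs), the risk and the training loss differ by a linear noise term. For a given noise vector, the converse determines the worst-case risk of optimal stopping.

**Corollary 2** (Exact worst-case risk). *Let $z\in\operatorname{int}(\Omega)\setminus\{\theta_0\}$ and $\xi\in\mathbb R^d$, and write $R_f=f+\langle\xi,\cdot\rangle$. Then*

$$\lim_{\eta\downarrow0}\ \sup_{f\in\mathcal F_\eta}\ \inf_{T\ge0}\,\big[R_f(\theta_T)-R_f(z)\big]=\max_{\theta\in\mathsf B(z)}\langle\xi,\theta-z\rangle.$$

*Proof.* Let $W(s)=\max\{\langle\xi,\theta-z\rangle:D(z,\theta)\le s\}$ and $s_0=D(z,\theta_0)$. The constraint sets are compact, so $W$ is right-continuous. Also, $W(s)\le\|\xi\|_*\sqrt{2s/\alpha}$.

If $f(\theta_T)\ge f(z)$ for all $T$, then (1) and (2) bound the infimum by $W(s_0)$. Otherwise, take the first $T$ with $v=f(z)-f(\theta_T)>0$. Then $D(z,\theta_T)\le s_0+\eta v$. This is immediate if $T=0$, and otherwise follows from (2) and one step of (1). The excess risk is thus at most $\sup_{v\ge0}[W(s_0+\eta v)-v]$, which tends to $W(s_0)$.

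For the lower bound, take $\theta^\star$ in the dense subset of $\mathsf B(z)$ used in Corollary 1. Build $f_N$ with $a(z)=0$, so that $f_N(z)=0$. By Lemma 1, for large $N$ and small steps, the iterates are bounded and $f_N(\theta_t)$ is bounded away from zero whenever $\|\theta_t-\theta^\star\|>\varepsilon$. Let $f$ be a sufficiently large multiple of $f_N$. Then, for all small $\eta$ and all $t$,

$$R_f(\theta_t)-R_f(z)\ge\langle\xi,\theta^\star-z\rangle-\varepsilon\|\xi\|_*.\qquad\square$$

In Corollary 2 the risk function may depend on the noise. We next prove a separation in which the risk function is fixed before the noise is drawn.

### 4.2 Risk analysis: GLMs with exponentiated gradient descent

We use the setting of Section 5 of Paik et al. (2025).

**Assumption As2** (Data). *The design $X\in\mathbb R^{n\times d}$ is fixed, and its columns have Euclidean norm at most $\sqrt n$. The responses $y_i$ are independent and sub-Gaussian with parameter $\sigma^2$, with arbitrary means $\mu_i$.*

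For a cumulant function $A$, the loss and risk are

$$\ell(\theta)=\frac1n\sum_{i}\big[A(x_i^\top\theta)-y_ix_i^\top\theta\big],\qquad\operatorname{Risk}(\theta)=\ell(\theta)+\langle\xi,\theta\rangle,\qquad\xi=\frac{X^\top(y-\mu)}n.$$

Let $L$ be a smoothness constant of $\ell$ on $\Delta_d$ for the $\ell_1$ norm. Logistic regression has $A(u)=\log(1+e^u)$, $\sigma=1/2$ and $L=1/4$. EGD starts at the uniform vector $\pi$ and uses $\theta_{t+1}\propto\theta_t\odot\exp(-\eta_t\nabla\ell(\theta_t))$. Define

$$\mathcal E_b(\theta)=\Big(\operatorname{Risk}(\theta)-\min_{D_{\rm KL}(z,\pi)\le b}\operatorname{Risk}(z)\Big)_+,\qquad r(n,d,b)=\frac{\sqrt b+\min\{b,1\}\sqrt{\log d}}{\sqrt n}.$$

**Theorem 4** (Sharp risk of early-stopped EGD). *There are universal constants $c,C,d_0>0$ such that the following hold for $0<b\le\log d$.*

*(a) Under As2, there is a deterministic $\tau=\tau(\sigma,n,d,b)$ such that EGD with step sizes at most $1/L$, summing to $\tau$, satisfies*

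$$\mathbb E\,\mathcal E_b(\theta_T)\le C\sigma\,r(n,d,b).$$

*(b) If $d\ge d_0$ and $n\ge(\log d)^{20}$, there is a logistic regression problem satisfying As2 for which every sequence of step sizes in $(0,4]$ gives*

$$\mathbb E\inf_{T\ge0}\mathcal E_b(\theta_T)\ge c\,r(n,d,b).$$

*When $b\ge1/\log d$, the lower bound holds for every outcome of the labels.*

Explicit regularization avoids the dimension factor, and so does early stopping with a modified mirror map.

**Proposition 1** (Dimension-free alternatives). *Assume As2. Let $g=D_{\rm KL}(\cdot,\pi)$ and $\lambda=\sigma/\sqrt{nb}$.*

*(a) The KL-penalized estimator satisfies $\mathbb E\,\mathcal E_b(\hat\theta_\lambda)\le3\sigma\sqrt{b/n}$.*

*(b) Mirror descent from $\pi$ with mirror map $g+g^2/b$, and step sizes at most $1/L$ summing to $1/\lambda$, satisfies $\mathbb E\,\mathcal E_b(\theta_T)\le6\sigma\sqrt{b/n}$.*

The upper bounds are proved in Appendix A and the lower bound in Appendix B. In the lower bound, a few heavy groups of coordinates detect the signs of the noise. The loss copies these signs onto a family of coordinates with negligible total weight. A wedge-shaped loss, similar to $f_N$, then raises that family to substantial weight. Its members fit the noise well enough that EGD never removes them.

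**Comparison with existing literature.** Theorems 5 and 6 of Paik et al. (2025) give the same order, $\sigma\sqrt{b\log d/n}$, for KL penalization and EGD. Theorem 4(a) improves the order for EGD when $b\to0$ or $b\to\infty$.

For constant $b$, their bound is attained by EGD and is loose for KL penalization. The worst-case risks then differ by at least a constant times $\sqrt{\log d}$, which is a power of $n$ when $\log d\asymp n^{1/20}$.

Their Section 6 suggests removing a similar logarithm for linear losses by the Donsker–Varadhan formula. For the nonlinear losses considered here, that formula works for the explicit estimator, and Theorem 4(b) shows that no argument can work for EGD.

## 5 Discussion

For general convex losses, the basic inequality gives a complete description of where mirror descent can be, relative to a point of smaller loss. The resulting implicit penalty is the Chernoff divergence. It is comparable to the explicit penalty exactly under a doubling condition, and for the entropy the discrepancy changes the statistical rate.

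Theorem 1 concerns the location of the iterates. It does not claim that the numerical bound on $f(\theta_T)-f(z)$ in (1) is attained. The problem in Theorem 4(b) is misspecified and uses large design entries to reach the linear tails of the logistic loss, both of which As2 permits. The exponent $20$ has not been optimized. We leave open whether the separation persists for well-specified logistic regression.

## A Regarding Section 4.2: Upper bounds

Let $\nu=\sigma/\sqrt n$. Under As2, each $\xi_j$ is centered and sub-Gaussian with parameter $\nu^2$. Let $z$ be a deterministic minimizer of the risk over the KL ball.

### A.1 Proof of Theorem 4(a)

With $\lambda=1/\tau$, the basic inequality gives

$$\operatorname{Risk}(\theta_T)-\operatorname{Risk}(z)\le\lambda b+\langle\xi,\theta_T-z\rangle-\lambda D_{\rm KL}(z,\theta_T).$$

If $b>1$, take $\lambda=\nu/b$. The right side is at most $\nu+2\|\xi\|_\infty$, and $\mathbb E\|\xi\|_\infty\le\nu\sqrt{2\log(2d)}$.

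Suppose $b\le1$. Put $\delta_j=\sqrt{\theta_{T,j}}-\sqrt{z_j}$ and $V=\sum_jz_j\xi_j^2$. The Hellinger bound gives $\|\delta\|_2^2\le\min\{2,D_{\rm KL}(z,\theta_T)\}$. Since $\theta_{T,j}-z_j=\delta_j^2+2\sqrt{z_j}\,\delta_j$,

$$\langle\xi,\theta_T-z\rangle\le\|\xi\|_\infty\|\delta\|_2^2+2\sqrt V\|\delta\|_2.$$

Young's inequality now yields

$$\mathcal E_b(\theta_T)\le\lambda b+2V/\lambda+2(\|\xi\|_\infty-\lambda/2)_+.$$

Choose $\lambda=\nu\max\{\sqrt{8\log(2d)},b^{-1/2}\}$. Then $\mathbb EV\le\nu^2$, and

$$\mathbb E(\|\xi\|_\infty-\lambda/2)_+\le2d\int_{\lambda/2}^\infty e^{-x^2/(2\nu^2)}dx\le2\nu^2/\lambda.$$

Thus $\mathbb E\,\mathcal E_b(\theta_T)\le\lambda b+6\nu^2/\lambda\le\nu\big(b\sqrt{8\log(2d)}+7\sqrt b\big)$. □

### A.2 Proof of Proposition 1

Suppose that an estimator satisfies

$$\ell(\theta)+\lambda g(\theta)\le\ell(z)+\lambda b'.\tag{7}$$

Applying the Donsker–Varadhan inequality to both $\theta$ and $z$ gives

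$$\operatorname{Risk}(\theta)-\operatorname{Risk}(z)\le\lambda(b+b')+\lambda\log\sum_j\pi_je^{\xi_j/\lambda}+\lambda\log\sum_j\pi_je^{-\xi_j/\lambda}.$$

The right side is nonnegative by Cauchy–Schwarz. By Jensen's inequality, its expectation is at most $\lambda(b+b')+\nu^2/\lambda$. Part (a) follows with $b'=b$.

For (b), $\phi=g+g^2/b$ satisfies As1 with $\alpha=1$ for the $\ell_1$ norm, and $D(z,\pi)=\phi(z)\le2b$. Convexity and nonnegativity of $g$ give

$$D(z,\theta)\ge(g(\theta)-g(z))^2/b\ge g(\theta)-5b/4.$$

Hence (1) implies (7) with $b'=13b/4$. □

## B Regarding Section 4.2: Proof of Theorem 4(b)

Throughout, $o(1)$ refers to $d\to\infty$, uniformly in all other parameters. The letter $c$ denotes positive universal constants. An affine function on $\Delta_d$ equals $x^\top\theta$, where $x_j$ is its value at the $j$-th vertex. We therefore specify rows of $X$ by affine functions, and fill all unused rows with zeros.

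### B.1 The case $b\ge1/\log d$

Set

$$m=\Big\lfloor\frac{\log d}{100}\Big\rfloor,\qquad k=\lceil\log_2\log d\rceil,\qquad\beta=\frac{\min\{b,1\}}4,\qquad\gamma=\frac1{40}\sqrt{\frac mn}.$$

Then $\beta\ge c/m$, $\gamma=O(m^{-9})$ and $\beta\gamma\ge c\,r(n,d,b)$.

**Coordinates.** Partition the coordinates into three sets.

- The set $R$ consists of $2m$ groups $R_{i,a}$, for $i\le m$ and $a\in\{\pm1\}$, each of size $\lfloor\beta d/(2m)\rfloor$.
- The set $V$ consists of $2^m$ coordinates, indexed by $v\in\{\pm1\}^m$. Let $V_{i,a}=\{v:v_i=a\}$.
- The set $O$ contains the remaining coordinates.

Write $\theta(G)=\sum_{j\in G}\theta_j$, and let $z$ be uniform on $O$. For large $d$ we have $\pi(R_{i,a})\ge\beta/(4m)$ and $1-\pi(O)\le2\beta\le1/2$. Consequently $D_{\rm KL}(z,\pi)\le4\beta\le b$.

**Design and labels.** Define

$$G_i=\theta(R_{i,+})-\theta(R_{i,-}),\qquad B_i=G_i+\sum_vv_i\theta_v\in[-1,1],$$

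and

$$H_0=2-\theta(O),\qquad H_{i,a}=\frac{aG_i}m-50\,\theta(V_{i,a}),\qquad H_l=2^{-l}\theta(R)-2^l\theta(V)\quad(4\le l\le k).$$

Put $N=\lfloor\gamma n/m^6\rfloor$, $\Lambda=\gamma n/N\in[m^6,2m^6]$, and $\Lambda'=8\gamma n/m=\frac15\sqrt{n/m}$. Use the following rows.

1. For each function $H$ above, $N$ rows $\Lambda H$ with label $0$.
2. For each $i\le m$, one row $-\Lambda'(2-B_i)$ with label $(1+\zeta_i)/2$, where the $\zeta_i$ are independent uniform signs.
3. For each $i\le m$, one row $-\Lambda'(2+B_i)/2$ with label $1$.

This uses $O(mN)\le n$ rows. Rows of the first kind contribute $N\Lambda^2O(m^2)=O(n\gamma m^8)=o(n)$ to each squared column norm. The others contribute at most $\frac{45}4m\Lambda'^2=0.45n$. Thus As2 holds.

*Step 1: Reducing the risk to the weight of $O$.* In the risk, the linear terms from rows of the second and third kinds sum to a constant. Their cumulant terms lie in $[0,e^{-\Lambda'/2}]$.

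Each $H$ contributes $\gamma A(\Lambda H)/\Lambda$, which lies between $\gamma H_+$ and $\gamma(H_++1/\Lambda)$. At $z$, all these functions vanish except $H_0(z)=1$. Therefore

$$\operatorname{Risk}(\theta)-\operatorname{Risk}(z)\ge\gamma\big(1-\theta(O)-O(m^{-5})\big).$$

It suffices to prove that $1-\theta_t(O)\ge c\beta$ for all $t$ and all $\zeta$.

*Step 2: Growth rates.* Use the rescaled time $s_t=\gamma\sum_{j<t}\eta_j$, whose increments are at most $4\gamma$. Use the weights $w_t=\theta_t\,\pi(O)/\theta_t(O)$, which are constant on $O$.

At each step, $\log w_j$ changes by $s_{t+1}-s_t$ times the *rate* $-(\nabla_j\ell-\nabla_o\ell)/\gamma$, where $o\in O$. Write $p_0,p_{i,a},p_l\in(0,1)$ for the values of $A'(\Lambda H)$ at the current iterate. Differentiation gives

$$\begin{aligned}\text{rate on }R_{i,a}&=-p_0+\frac4m\,a\zeta_i(1+\delta_i)-\frac am(p_{i,+}-p_{i,-})-\sum_l2^{-l}p_l,\\ \text{rate of }v&=-p_0+\frac4m\sum_iv_i\zeta_i(1+\delta_i)+50\sum_ip_{i,v_i}+\sum_l2^lp_l.\end{aligned}\tag{8}$$

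Here $\delta_i=O(e^{-\Lambda'/2})$ and $p_0=1-o(1)$, uniformly over the simplex.

Relabeling signs preserves (8) and the form of the functions $H$, so assume that every $\zeta_i=1$. Three facts follow at all times.

- Every coordinate of $R$ has rate in $[-2,0]$.
- We have $\log[w_t(R_{i,+})/w_t(R_{i,-})]\ge5s_t/m$.
- Every coordinate of $V$ has rate at most $5+50m+2^{k+1}\le5\log d$.

Let $\rho_t=w_t(V)/w_t(R)$. Let $T_1$ be the first $t$ with $\rho_t\ge2^{-9}$ or $s_t\ge3$, and set $T_1=\infty$ if there is none. For $t\le T_1$ we have $s_t\le4$, so

$$w_t(R_{i,a})\ge e^{-8}\beta/(4m),\qquad w_t(R)\ge e^{-8}\beta/2.\tag{9}$$

Since $w_t(O)\le1$, this proves the required bound up to $T_1$. We may therefore assume $T_1<\infty$.

For $t<T_1$ the total weight lies in $[1/2,2]$. Combining this with (9), the second fact, and $\beta\ge c/m$ gives

$$\theta_t(R)\ge c/m,\qquad G_i(\theta_t)\ge c\,s_t/m^3.\tag{10}$$

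*Step 3: The noise is copied onto $V$.* Suppose $t<T_1$ and $s_t\ge1/m$. By (10), $H_{i,-}\le-cm^{-5}$, and hence $p_{i,-}\le e^{-cm}$.

While $s_t\le1/20$, the third fact gives $w_t(V)\le2^md^{-3/4}\le d^{-1/2}$. All these times precede $T_1$. For $1/m\le s_t\le1/20$, it follows that

$$H_{i,+}\ge cm^{-5}-100\,d^{-1/2},\qquad\text{so}\qquad p_{i,+}=1-o(1).$$

The rate of $v$ in (8) is a sum of functions of single bits. The normalized weights on $V$ thus form a product distribution at every time. At $T_1$, the log-odds of $v_i=+1$ are at least

$$50\sum_{t<T_1}(s_{t+1}-s_t)(p_{i,+}-p_{i,-})\ge\frac{50}{20}-o(1)\ge2.$$

Each bit is therefore negative with probability at most $1/8$. By Markov's inequality, the set

$$V^\star=\Big\{v:\sum_iv_i\ge m/2\Big\}$$

carries at least half of $w_{T_1}(V)$.

*Step 4: The weight of $V$ is raised.* Suppose $t<T_1$ and $\rho_t<4^{-l}/2$ for some $4\le l\le k$. By (10),

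$$H_l\ge2^{-l-1}\theta_t(R)\ge c/m^2,$$

so $p_l=1-o(1)$. By (8), every coordinate of $V$ then has rate at least $2^l(1-o(1))-6\ge2^{l-1}$. The weights on $R$ do not increase, so $\log\rho_t$ grows at least at this rate.

The condition with $l=4$ holds at every $t<T_1$, so $\rho_t$ increases until $T_1$. Also $\rho_0\ge1/d$. Adding the times needed to cross the successive thresholds, with one extra step for each, gives

$$s_{T_1}\le\frac{\log d}{2^{k-1}}+\sum_{l\ge4}\frac{\log4}{2^{l-1}}+4\gamma k<3.$$

Hence $\rho_{T_1}\ge2^{-9}$. Together with (9) and Step 3, this gives $w_{T_1}(V^\star)\ge c\beta$.

*Step 5: The weight is never removed.* By (8), every $v\in V^\star$ has rate at least $-1+2-o(1)>0$ at all times. Thus $w_t(V^\star)\ge c\beta$ for all $t\ge T_1$, while $w_t(O)\le1$. It follows that $1-\theta_t(O)\ge c\beta$, as required in Step 1. □

### B.2 The case $b<1/\log d$

Here $r(n,d,b)\le2\sqrt{b/n}$. Take disjoint sets $J_+,J_-$ of $\lfloor d/2\rfloor$ coordinates each. Let $B=\theta(J_+)-\theta(J_-)$ and $\Lambda'=\sqrt n/4$. Use one row $-\Lambda'(2-B)$ with label $y\sim\operatorname{Bernoulli}(1/4)$, and one row $-\Lambda'(2+B)/2$ with label $1$. Squared column norms are at most $45n/64$.

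The loss and the risk depend only on $B$, with respective derivatives

$$\frac{\Lambda'}n\Big(\frac12-y+o(1)\Big)\qquad\text{and}\qquad\frac{\Lambda'}n\Big(\frac14+o(1)\Big).$$

When $y=1$, EGD keeps $B\ge0$, so $\operatorname{Risk}(\theta_T)\ge\operatorname{Risk}(\pi)$ for every $T$.

Let $z_j=(1\mp\sqrt b)/d$ on $J_\pm$, and $z_j=1/d$ on any remaining coordinate. Then $D_{\rm KL}(z,\pi)\le\chi^2(z,\pi)\le b$ and $B(z)\le-\sqrt b/2$. Hence $\operatorname{Risk}(\pi)-\operatorname{Risk}(z)\ge c\sqrt{b/n}$. Since $y=1$ with probability $1/4$, the claim follows. □
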